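\documentclass[12pt]{iopart}

\usepackage{iopams}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\proofstart}{\noindent{\it Proof.}\ }
\newcommand{\proofend}{\hfill$\square$\medskip}

\begin{document}

\title[Largest $\beta$-Wishart-Laguerre eigenvalue for integer parameters]{Short derivation of the largest $\beta$-Wishart-Laguerre eigenvalue and Landauer conductance distributions for integer parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a positive integer Dyson index $\beta$ and a non-negative integer Laguerre parameter $a$, Forrester and Kumar showed that the largest eigenvalue distribution of the Wishart-Laguerre ensemble is a finite sum of exponentials times polynomials, whose coefficients can be computed recursively. We give a short proof of this result which does not distinguish between even and odd $\beta$. A telescoping identity for indicator functions yields the expansion at once, together with the exact degree and the leading coefficient of each polynomial. One integration by parts then gives an explicit rule for the remaining coefficients, with no iteration over the matrix size or over $\beta$. For the same parameters, the formulas for the fixed trace ensemble and for the Landauer conductance of a chaotic cavity with ideal leads follow.
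\end{abstract}

\section{Introduction}

The largest eigenvalue of a Wishart matrix serves as a test statistic in multivariate analysis and fixes the output signal-to-noise ratio in multiple antenna communication~\cite{DMJ2003}. After division by the trace it measures bipartite entanglement, and its distribution is then equivalent to that of the Landauer conductance of a chaotic cavity~\cite{Vivo2011}. These applications call for exact formulas at finite matrix size. For complex matrices, the distribution was observed in Ref.~\cite{DMJ2003} to be a finite sum of exponentials times polynomials. Forrester and Kumar~\cite{FK2019} extended this to every positive integer Dyson index $\beta$ and non-negative integer Laguerre parameter $a$, and gave a recursion for the coefficients.

Their proof has three parts. The Vandermonde factor is expanded in monomials and integrated, which gives the form of the answer but overestimates the degrees. A second argument, using the asymptotics of correlation functions, lowers the degrees. The coefficients are then produced by three nested loops, built on a differential-difference equation quoted from the theory of the Selberg integral~\cite{Davis1972,Forrester1993,FR2012,FT2019}. The same division of labour is kept in the later treatment of all the ordered eigenvalues~\cite{FK2024}. Closest to the present work are two papers of the same authors on the Jacobi ensemble~\cite{FKedge,FKtrace}, where each term of the expansion is identified with a Frobenius solution of a matrix differential equation. For even $\beta$ the terms are isolated by inclusion-exclusion. For odd $\beta$ the absolute value in the Vandermonde factor prevents this: Ref.~\cite{FKedge} returns to the nested loops, while Ref.~\cite{FKtrace} continues the solutions analytically and solves a separate connection problem. Specialised to the conductance, the result of Ref.~\cite{FKtrace} is equivalent under the Laplace transform to the expansion considered here. It already contains the signs and constants of the leading coefficients, and the idea of computing each term by its own vector recurrence.

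In this work we reprove the result of Ref.~\cite{FK2019} from two short lemmas. The first orders the eigenvalues, so that the absolute value can be dropped, and then writes the ordered region as an alternating sum of $n+1$ cones, where $n$ is the matrix size. Each cone contributes exactly one exponential, and the degree of its polynomial is found by counting linear factors. This single step replaces the monomial expansion, the asymptotic argument and the connection problem. The second lemma is an integration by parts, arranged so that the coefficients come out one at a time by explicit division. The only result we quote is Selberg's evaluation of the normalisation constants.

The tools are classical. The alternating sum is the Lawrence-Varchenko decomposition~\cite{Lawrence1991,Varchenko1987} of a simplex, and can also be read as the rule for composing and reversing paths in an iterated integral~\cite{Chen1977}. Translating the variables to extract an exponential is familiar from the smallest eigenvalue problem~\cite{Forrester2010}. The integration by parts is Aomoto's method~\cite{Aomoto1987}, and products like those to which we apply it appear in Refs.~\cite{Mimachi2007,FI2010}. The resulting differential system is the known one in a different basis. Our contribution is the way these tools are combined to shorten the proof.

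We state the results in Section~2 and prove the expansion and the recursion in Section~3. The conductance and the fixed trace ensemble are treated in Section~4, and Section~5 is a summary. The Appendix, on which nothing else depends, derives the original nested scheme of Ref.~\cite{FK2019} as well.

\section{Exact distribution of the largest eigenvalue}

Throughout, $n$ and $\beta$ are positive integers, $a$ is a non-negative integer, and $\lambda=\beta/2$. With $\Delta(t)=\prod_{i<l}(t_l-t_i)$, the Wishart-Laguerre eigenvalues $t_1,\dots,t_n>0$ have the joint probability density function (PDF)
\begin{equation}
\mathcal{P}(t)=\frac{1}{W}\,|\Delta(t)|^\beta\prod_{l=1}^n t_l^a e^{-\lambda t_l}.
\end{equation}
Here $W=W_{n,a}$, and the Laguerre form of the Selberg integral~\cite[Ch.~4]{Forrester2010} states that
\begin{equation}
\label{selberg}
\fl\qquad W_{m,b}=\lambda^{-\gamma_{m,b}}\prod_{l=0}^{m-1}\frac{\Gamma(1+(l+1)\lambda)\,\Gamma(b+1+l\lambda)}{\Gamma(1+\lambda)},\qquad \gamma_{m,b}=m[b+1+\lambda(m-1)],
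\end{equation}
with $W_{0,b}=1$. For non-negative integer $b$ this number is rational, since $\gamma_{m,b}$ is an integer and, when $\beta$ is odd, each factor has one $\sqrt{\pi}$ in the numerator and one in the denominator. We write $\gamma=\gamma_{n,a}$ and, for $0\le j\le n$,
\begin{equation}
\fl\qquad D_j=ja+j(n-j)\beta,\qquad A_j=j[a+1+\lambda(n-j)],\qquad B_j=(n-j)(1+\lambda j),
\end{equation}
\begin{equation}
h_j=(-1)^{j+\beta j(j-1)/2}\,\frac{W_{n-j,a}W_{j,0}}{W}.
\end{equation}
Note the identity
\begin{equation}
\label{gammaD}
\gamma-D_j=\gamma_{n-j,a}+\gamma_{j,0}\ge n.
\end{equation}
Let $Q(x)=\int_{[0,x]^n}\mathcal{P}(t)\,dt$ be the cumulative distribution function (CDF) of the largest eigenvalue, and $P=Q'$ its PDF.

\begin{theorem}
Let $n,\beta\ge1$ and $a\ge0$ be integers. For $x>0$,
\begin{equation}
\label{QP}
\fl\qquad Q(x)=\sum_{j=0}^n e^{-j\lambda x}\sum_{k=0}^{D_j}d_{jk}x^k,\qquad
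P(x)=\sum_{j=1}^n e^{-j\lambda x}\sum_{k=a}^{D_j}c_{jk}x^k,
\end{equation}
with rational coefficients, and $d_{j,D_j}={n\choose j}h_j\ne0$. The coefficients for a given $j$ are computed as follows. Start from $u_{q,D_j}=\delta_{qj}h_j$ $(0\le q\le n)$, and for $k=D_j-1,\dots,0$ put
\begin{eqnarray}
\label{rec1}
u_{q,k}=\frac{A_q u_{q-1,k+1}+(D_q-k-1)u_{q,k+1}+B_q u_{q+1,k+1}}{\lambda(q-j)}\qquad(q\ne j),\\
\label{rec2}
u_{j,k}=-\frac{A_j u_{j-1,k}+B_j u_{j+1,k}}{D_j-k}.
\end{eqnarray}
Then, with $d_{j,D_j+1}=0$,
\begin{equation}
\label{dc}
d_{jk}=\sum_{q=0}^n{n\choose q}u_{q,k},\qquad c_{jk}=(k+1)d_{j,k+1}-j\lambda d_{jk}.
\end{equation}
\end{theorem}

Since $A_0=B_n=0$, no index outside $0\le q\le n$ is needed. Given $h_j$, each coefficient costs $O(n)$ arithmetic operations. The expansions~(\ref{QP}) are equations (5) and (6) of Ref.~\cite{FK2019}.

The fixed trace ensemble has the joint PDF
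\begin{equation}
\mathcal{P}_F(y)=\frac{1}{W_F}\,\delta\Big(1-\sum_{l=1}^n y_l\Big)|\Delta(y)|^\beta\prod_{l=1}^n y_l^a,\qquad y_l>0.
\end{equation}
Integrating $\mathcal{P}$ over the trace shows that $W_F=\lambda^\gamma W/\Gamma(\gamma)$. For $n=1$ the only eigenvalue equals $1$. Otherwise we have the following, where $\Theta$ is the Heaviside function.

\begin{corollary}
Under the assumptions of Theorem 1 and for $n\ge2$, the CDF and PDF of the largest fixed trace eigenvalue are, for $y>0$,
\begin{eqnarray}
\label{QF}
\fl\qquad Q_F(y)=\Gamma(\gamma)\sum_{j=0}^n\Theta(1-jy)\sum_{k=0}^{D_j}\frac{d_{jk}}{\Gamma(\gamma-k)}\Big(\frac{y}{\lambda}\Big)^k(1-jy)^{\gamma-k-1},\\
\label{PF}
\fl\qquad P_F(y)=\frac{\Gamma(\gamma)}{\lambda}\sum_{j=1}^n\Theta(1-jy)\sum_{k=a}^{D_j}\frac{c_{jk}}{\Gamma(\gamma-k-1)}\Big(\frac{y}{\lambda}\Big)^k(1-jy)^{\gamma-k-2}.
\end{eqnarray}
\end{corollary}

\section{Expansion and recursion scheme}

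We first establish the form of the expansion, and then the recursion. For a polynomial $f$ in $n$ variables and $x>0$, define
\begin{equation}
\label{avg}
\fl\qquad\langle f\rangle=\int_{[0,x]^n}f(t/x)\,\mathcal{P}(t)\,dt
=\frac{x^\gamma}{W}\int_{[0,1]^n}f(T)\,|\Delta(T)|^\beta\prod_{l=1}^n T_l^a e^{-\lambda xT_l}\,dT.
\end{equation}
Thus $Q=\langle1\rangle$, and $\langle f\rangle$ is unchanged when the variables of $f$ are permuted. Let $\varepsilon_j=(0,\dots,0,1,\dots,1)\in\mathbb{R}^n$, with $j$ ones.

\begin{lemma}
For a symmetric polynomial $f$ we have $\langle f\rangle=\sum_{j=0}^n e^{-j\lambda x}R_j(x)$, where $R_j$ is a Laurent polynomial with no power above $x^{D_j}$, and the coefficient of $x^{D_j}$ is ${n\choose j}h_jf(\varepsilon_j)$. If $f=1$, then $R_j$ is a polynomial, and for $j\ge1$ the derivative of $e^{-j\lambda x}R_j(x)$ is $x^ae^{-j\lambda x}$ times a polynomial.
\end{lemma}

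\proofstart
Let $\chi$ denote the indicator function. For distinct positive $t_1,\dots,t_n,x$,
\begin{equation}
\label{tele}
\fl\qquad\chi(t_1<\dots<t_n<x)=\sum_{j=0}^n(-1)^j\chi(t_1<\dots<t_{n-j})\,\chi(t_{n-j+1}>\dots>t_n>x),
\end{equation}
where an empty condition counts as true. Indeed, put $t_{n+1}=x$ and $U_0=0$, and let $U_m$ be the indicator of $t_1<\dots<t_m>\dots>t_{n+1}$. The $j$th product equals $U_{n-j}+U_{n-j+1}$, so the sum telescopes to $U_{n+1}$.

On the region $t_1<\dots<t_n$ we have $W\mathcal{P}=\omega$, where $\omega(t)=\Delta(t)^\beta\prod_l t_l^ae^{-\lambda t_l}$ has no absolute value. Ordering the variables in~(\ref{avg}) and using~(\ref{tele}) gives
\begin{equation}
\label{cones}
\langle f\rangle=\frac{n!}{W}\sum_{j=0}^n(-1)^j\int_{C_j+x\varepsilon_j}f(t/x)\,\omega(t)\,dt,
\end{equation}
where $C_j=\{0<v_1<\dots<v_{n-j},\ \ v_{n-j+1}>\dots>v_n>0\}$. All the integrals converge absolutely, and the cone $C_j$ does not depend on $x$.

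In the $j$th term substitute $t=v+x\varepsilon_j$, and write $v=(v',v'')$ with $v''$ the last $j$ coordinates. Then
\begin{eqnarray}
\nonumber
\omega(t)=e^{-j\lambda x}\Big[\prod_{l>n-j}(x+v_l)^a\prod_{i\le n-j<l}(x+v_l-v_i)^\beta\Big]\\
\label{shift}
\qquad\qquad\times\Delta(v')^\beta\Delta(v'')^\beta\prod_{i\le n-j}v_i^a\prod_{l=1}^ne^{-\lambda v_l}.
\end{eqnarray}
The square bracket is a monic polynomial in $x$ of degree $D_j$. The factor $f(t/x)=f(\varepsilon_j+v/x)$ is a polynomial in $1/x$ with constant term $f(\varepsilon_j)$. The second line of~(\ref{shift}) is free of $x$, and its integral over $C_j$ is
\[
\frac{W_{n-j,a}}{(n-j)!}\cdot(-1)^{\beta j(j-1)/2}\,\frac{W_{j,0}}{j!},
\]
the sign arising because $v''$ is in decreasing order. This proves the first assertion, and shows that $R_j$ is a polynomial when $f=1$.

Finally, for $f=1$ and $j\ge1$, the variable $x$ enters the $j$th term of~(\ref{cones}) only as the lower limit of $t_n$. Differentiation therefore sets $t_n=x$, which produces the factor $x^ae^{-\lambda x}$. Translating $t_{n-j+1},\dots,t_{n-1}$ by $x$ as before, the rest is $e^{-(j-1)\lambda x}$ times a polynomial.
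\proofend

Taking $f=1$ gives both expansions in~(\ref{QP}), with the stated limits and leading coefficients. To find the other coefficients, put $S_l=1-T_l$ and
\begin{equation}
M_q=T_1\cdots T_q\,S_{q+1}\cdots S_n,\qquad G_q(x)=\langle M_q\rangle\qquad(0\le q\le n).
\end{equation}
Expanding $1=\prod_l(T_l+S_l)$ shows that
\begin{equation}
\label{QG}
Q=\sum_{q=0}^n{n\choose q}G_q.
\end{equation}

\begin{lemma}
For $0\le q\le n$,
\begin{equation}
\label{ode}
xG_q'+\lambda qxG_q=A_qG_{q-1}+D_qG_q+B_qG_{q+1}.
\end{equation}
\end{lemma}

\proofstart
For $0\le q<n$ let $J_q=\lambda x\langle T_{q+1}M_q\rangle=\lambda x\langle S_{q+1}M_{q+1}\rangle$. Differentiate the last expression in~(\ref{avg}), and use $\sum_lT_l=q-\sum_{l\le q}S_l+\sum_{l>q}T_l$, to get
\begin{equation}
\label{deriv}
xG_q'+\lambda qxG_q=\gamma G_q+qJ_{q-1}-(n-q)J_q,
\end{equation}
where terms with a zero prefactor are omitted. Now integrate $J_q$ by parts in $T_i$, with $i=q+1$. The factor $T_iS_i$ kills the boundary terms, and so
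\[
J_q=(a+1)G_q-G_{q+1}+\beta\sum_{l\ne i}\Big\langle\frac{T_iM_q}{T_i-T_l}\Big\rangle.
\]
(These integrals converge because $\beta\ge1$.) Average the $l$th integrand over the exchange $T_i\leftrightarrow T_l$. For $l>i$ this replaces $T_iS_iS_l/(T_i-T_l)$ by $S_iS_l/2$, giving $G_q/2$. For $l<i$ it replaces $T_iS_iT_l/(T_i-T_l)$ by $-T_iT_l/2$, giving $-G_{q+1}/2$. Hence
\[
J_q=[a+1+\lambda(n-q-1)]G_q-(1+\lambda q)G_{q+1}.
\]
Substitute this in~(\ref{deriv}). The coefficients of $G_{q-1}$ and $G_{q+1}$ are $A_q$ and $B_q$, and that of $G_q$ is $\gamma-\gamma_{q,0}-\gamma_{n-q,a}=D_q$ by~(\ref{gammaD}).
\proofend

\noindent{\it Proof of Theorem 1.}\ It remains to justify the recursion. Lemma 1 applies to $G_q$, with $f$ the average of $M_q$ over all permutations of the variables, for which $f(\varepsilon_j)=\delta_{qj}/{n\choose j}$. Fix $j$, and let $u_{q,k}$ be the coefficient of $x^ke^{-j\lambda x}$ in $G_q$. Then $u_{q,D_j}=\delta_{qj}h_j$. The functions $x^ke^{-j\lambda x}$ are linearly independent, so comparing coefficients in~(\ref{ode}) gives
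\[
\lambda(q-j)u_{q,k-1}=A_qu_{q-1,k}+(D_q-k)u_{q,k}+B_qu_{q+1,k}.
\]
For $q\ne j$ this is~(\ref{rec1}) with $k$ shifted by one, and for $q=j$ it is~(\ref{rec2}). The formulas~(\ref{dc}) follow from~(\ref{QG}) and $P=Q'$. All the coefficients are rational because $h_j$ is.
\proofend

As an example with $\beta$ odd, take $n=3$, $\beta=1$, $a=0$. For $j=1$ the vectors $(u_{0,k},\dots,u_{3,k})$ at $k=2,1,0$ are $(0,-\frac16,0,0)$, $(1,1,-1,0)$ and $(-4,-2,4,-3)$. Treating the other values of $j$ in the same way gives
\[
Q(x)=1-\Big(\frac{x^2}{2}-x+1\Big)e^{-x/2}-\Big(\frac{x^2}{2}+x+1\Big)e^{-x}+e^{-3x/2}.
\]

\section{Distribution of the Landauer conductance}

Consider a chaotic cavity with two ideal leads carrying $n$ and $m\ge n$ channels. In the random matrix model~\cite{Beenakker1997}, the dimensionless conductance is $g=T_1+\dots+T_n$, where the transmission eigenvalues have the joint PDF
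\begin{equation}
\label{jac}
\frac{1}{Z}\,|\Delta(T)|^\beta\prod_{l=1}^nT_l^a,\qquad T\in[0,1]^n,
\end{equation}
with $a=\lambda(m-n+1)-1$. This $a$ is a non-negative integer for $\beta=2,4$, and for $\beta=1$ when $m-n$ is odd. The Selberg integral~\cite[Ch.~4]{Forrester2010} evaluates $Z$ in the form
\begin{equation}
K:=\frac{\lambda^\gamma W}{Z}=\prod_{l=0}^{n-1}\frac{\Gamma(a+2+\lambda(n+l-1))}{\Gamma(1+\lambda l)}.
\end{equation}

\begin{corollary}
Under the assumptions of Theorem 1, the sum $g$ of the variables in~(\ref{jac}) has the PDF
\begin{equation}
\label{Pg}
P_g(g)=K\sum_{j=0}^n\Theta(g-j)\sum_{k=0}^{D_j}\frac{d_{jk}}{\lambda^k\,\Gamma(\gamma-k)}(g-j)^{\gamma-k-1}.
\end{equation}
\end{corollary}

\proofstart
By~(\ref{avg}) with $f=1$ and $x=s/\lambda$, the Laplace transform of $P_g$ is
\[
Ks^{-\gamma}Q(s/\lambda)=K\sum_{j,k}d_{jk}\lambda^{-k}s^{k-\gamma}e^{-js}.
\]
By~(\ref{gammaD}) we have $\gamma-k\ge n\ge1$ in every term, so termwise inversion gives~(\ref{Pg}).
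\proofend

\noindent{\it Proof of Corollary 1.}\ As noted by Vivo~\cite{Vivo2011}, the substitution $T=gy$ in the integral defining $P_g$ gives
\[
P_g(g)=\frac{W_F}{Z}\,g^{\gamma-1}Q_F(1/g)=\frac{K}{\Gamma(\gamma)}\,g^{\gamma-1}Q_F(1/g).
\]
With~(\ref{Pg}) this yields~(\ref{QF}). For $n\ge2$ every exponent $\gamma-k-1$ is at least $1$, so each term of~(\ref{QF}) is continuous, and differentiation produces no delta functions. Collecting the derivatives by means of $c_{jk}=(k+1)d_{j,k+1}-j\lambda d_{jk}$, which vanishes for $k<a$ by Theorem 1, gives~(\ref{PF}).
\proofend

\section{Summary and conclusion}

For integers $\beta\ge1$ and $a\ge0$, we have derived the finite expansions of the Wishart-Laguerre largest eigenvalue distribution, a recursion for their coefficients, and the resulting fixed trace and conductance formulas. The structure comes from the identity~(\ref{tele}): the $j$th term corresponds to translating $j$ eigenvalues by $x$, and its degree $ja+j(n-j)\beta$ counts the linear factors of the joint PDF which then contain $x$. The coefficients come from the tridiagonal system~(\ref{ode}). Integrality of $a$ and $\beta$ is what makes the bracket in~(\ref{shift}) a polynomial, so that, as in Ref.~\cite{FK2019}, the conductance for $\beta=1$ with $m-n$ even is not covered.

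\appendix

\section{The nested recursion scheme}

The two steps in the proof of Lemma 2 also give the scheme of Ref.~\cite{FK2019}. For integers $\nu\ge1$, $\alpha\ge0$ and $0\le p\le\nu$, let
\[
L_p^{(\alpha)}(x)=\int_{[0,x]^\nu}|\Delta(t)|^\beta\prod_{i=1}^p(x-t_i)\prod_{l=1}^\nu t_l^ae^{-\lambda t_l}(x-t_l)^\alpha\,dt.
\]
In this Appendix $\langle\cdot\rangle$ denotes the last expression in~(\ref{avg}) with $n=\nu$, with the extra weight $\prod_lS_l^\alpha$, and with the prefactor $x^\gamma/W$ replaced by $x^\sigma$, where $\sigma=\gamma_{\nu,a}+\nu\alpha$. Then $H_p:=\langle S_1\cdots S_p\rangle=x^{-p}L_p^{(\alpha)}$. For $p<\nu$, differentiation gives
\[
xH_p'=\sigma H_p-\lambda x(\nu-p)(H_p-H_{p+1})-p\lambda x\langle T_1S_1\cdots S_p\rangle.
\]
For $p\ge1$, integrate the last term by parts in $T_1$. After averaging over $T_1\leftrightarrow T_l$, the term with denominator $T_1-T_l$ equals $H_p/2$ for $2\le l\le p$. For $l>p$ it equals $H_p-H_{p-1}/2$, because $(T_1S_1-T_lS_l)/(T_1-T_l)=S_1+S_l-1$. Thus
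\[
\fl\quad\lambda x\langle T_1S_1\cdots S_p\rangle=[a+\alpha+2+\lambda(2\nu-p-1)]H_p-[\alpha+1+\lambda(\nu-p)]H_{p-1}.
\]
Combining the last two displays and multiplying by $x^p$, we obtain
\begin{eqnarray}
\nonumber
\lambda(\nu-p)L_{p+1}^{(\alpha)}=(\nu-p)[\lambda x-a-\alpha-1-\lambda(\nu-p-1)]L_p^{(\alpha)}\\
\label{old}
\qquad\qquad\qquad+x\frac{d}{dx}L_p^{(\alpha)}-p[\alpha+1+\lambda(\nu-p)]xL_{p-1}^{(\alpha)},
\end{eqnarray}
which is equation (14) of Ref.~\cite{FK2019}.

Write $Q_\nu$ and $P_\nu$ for the CDF and PDF at matrix size $\nu$. Directly from the definitions,
\[
\fl\qquad L_0^{(0)}=W_{\nu,a}Q_\nu,\qquad L_\nu^{(\alpha)}=L_0^{(\alpha+1)},\qquad P_{\nu+1}(x)=\frac{\nu+1}{W_{\nu+1,a}}\,x^ae^{-\lambda x}L_0^{(\beta)}(x).
\]
Hence $\beta$ passes of~(\ref{old}) through $p=0,\dots,\nu-1$ turn $Q_\nu$ into $P_{\nu+1}$, and integration from $0$ to $x$ gives $Q_{\nu+1}$. Starting from $P_1(x)=x^ae^{-\lambda x}/W_{1,a}$, every step acts on a finite linear combination of the functions $x^ke^{-j\lambda x}$ with $j,k\ge0$, and the iteration ends at~(\ref{QP}).

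\end{document}
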